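# Long-run instability of Markowitz rebalancing with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the portfolios obtained by solving a long-only Markowitz problem with proportional transaction costs at successive dates, each solution being the initial portfolio of the next problem. The covariance matrix is fixed and positive definite, prices are constant between dates, and the analysis is worst case over the return forecasts. With a budget constraint and $n\ge 3$ risky assets, no covariance matrix makes the portfolios Lipschitz in the forecasts uniformly in the horizon. Errors can grow exponentially with the number of dates unless all covariances equal one number between zero and the smallest variance, in which case they grow at most linearly. With a target return and $n\ge2$, exponential growth occurs for every covariance matrix. When the budget constraint is removed from the first model, conditioning does give stability, with the sharp threshold $1+\sqrt{(8+o(1))\log n/n}$ for the condition number. We also describe a filter on the forecasts that gives bounds independent of the horizon.

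**Keywords** Markowitz model · Sensitivity analysis · Transaction costs · Condition number · Hysteresis

## 1 Introduction

Our subject is the propagation of estimation errors when a Markowitz portfolio [12] is rebalanced many times. The sensitivity of a single Markowitz problem to its data has long been studied, see [1] and, recently, [14]. Guigues [7] gave explicit global bounds, including for the model with transaction costs of [5]. They led him to calibrate the covariance matrix by maximizing its lowest eigenvalue or minimizing its condition number, one of his aims being stability under rebalancing.

These bounds compare two problems with the same initial portfolio. Under transaction costs, however, an error made at one date changes the initial portfolio at the next. We ask whether such errors accumulate, and which covariance matrices prevent this.

There are reasons to expect stability. Transaction costs [8, 13] and the prohibition of short sales [9] each act as a regularization at a single date. For small quadratic costs, constant parameters and short sales allowed, Hautsch and Voigt [8] show that the initial portfolio is eventually forgotten, and they expect similar behavior for proportional costs. With proportional costs and no constraints, rebalancing is a Skorokhod problem with normal reflection in a polyhedron. It is then Lipschitz uniformly in the horizon, by a theorem of Dupuis and Ishii [6].

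We show that proportional costs and long-only constraints together behave very differently. An asset that is not traded stores an error, and selling off another asset can add to that error. Our main results are the following.

- With a budget constraint and at least three risky assets, we determine exactly which covariance matrices allow exponential growth of errors. The exceptions form a family with only $n+1$ parameters, and even these are not stable uniformly in the horizon (Theorem 3.1).
- For the target return model of [5, 7] with at least two risky assets, there is no exception (Theorem 3.2).
- Without the budget constraint, we find the condition number up to which stability is guaranteed, including the asymptotic constant (Theorem 4.1).

These statements concern worst-case forecasts and constant prices. They do not assert instability for typical random forecasts.

Section 2 presents the models. Section 3 contains their sensitivity analysis, and Sect. 4 the threshold, which is proved in the Appendix. Section 5 gives a simple stable alternative.

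## 2 Markowitz model with repeated rebalancing

### 2.1 Three rebalancing models

Let $\mathbf e$ be the vector of ones, $e_i$ the canonical basis vectors, and $\Delta_n=\{x\ge0 \mid \mathbf e^\top x\le1\}$. The weight of the risk-free asset (cash) is $x_0=1-\mathbf e^\top x$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry and $\|\cdot\|_2$ is the spectral norm. As in [7], let $\beta(Q)=\inf_{x\neq0}x^\top Qx/\|x\|_1^2$.

Given an initial portfolio $x^-$ and a forecast $\rho$ of the excess returns, consider

$$\min_{x\in\Delta_n}\ \tfrac12x^\top Qx-\rho^\top x+\sum_{i=1}^n c_i|x_i-x_i^-|. \tag{1}$$

The risk aversion is absorbed in $\rho$ and $c$. **Model $R(Q)$** starts from $x^0$ and defines $x^t$ as the solution of (1) for $\rho=\rho^t$ and $x^-=x^{t-1}$. This is a standard trading policy [2]. **Model $R_+(Q)$** is the same with $\Delta_n$ replaced by $\mathbb R^n_+$, so that borrowing is allowed.

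**Model $R''(Q)$** iterates the problem called $P''$ in [7]. Here $x$ and $x_0$ are amounts, $\rho$ and $\rho_0$ are gross returns, and $y^+,y^-$ are purchases and sales:

$$\begin{cases}\min \frac12x^\top Qx\\ \rho^\top x+\rho_0x_0\ge\ell(\mathbf e^\top x^-+x_0^-),\\ x=x^-+y^+-y^-,\quad x_0=x_0^-+(\mathbf e-\mu)^\top y^--(\mathbf e+\nu)^\top y^+,\\ x,\ x_0,\ y^+,\ y^-\ge0.\end{cases} \tag{2}$$

The following hypotheses hold throughout, except that $Q$ may vary in Sect. 5.

H1. The matrix $Q$ is positive definite and the same at all dates.

H2. We have $\underline c:=\min_ic_i>0$. For $R''$, we have $0<\mu_i,\nu_i<1$ and $0<\rho_0<\ell$.

Taking $x^-=x^{t-1}$ means that prices do not move between dates. For the instability results this is one admissible price scenario. For the stability results it is a restriction.

We compare two investors who start from the same portfolio. The quantities of the second carry a tilde, and $z=\tilde x-x$.

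**Definition 2.1** Let $L_T(Q)$ be the smallest constant such that

$$\|\tilde x^T-x^T\|_1\le L_T(Q)\max_{t\le T}\|\tilde\rho^t-\rho^t\|_\infty$$

for every initial portfolio and all forecasts for which the problems are feasible. A model is *stable* if $\sup_TL_T(Q)<\infty$.

It is *exponentially unstable* if there are $\gamma>1$, $\delta>0$, $C>0$ and an initial portfolio such that, for every large $T$, two forecast sequences bounded by $C$ satisfy

$$\|\tilde\rho^t-\rho^t\|_\infty\le C\gamma^{-T}\ \ (t=1,2),\qquad \tilde\rho^t=\rho^t\ \ (t\ge3),\qquad \|\tilde x^T-x^T\|_1\ge\delta .$$

### 2.2 Basic properties

A portfolio $x\in\Delta_n$ solves (1) if and only if there is $p\ge0$ with $px_0=0$ such that

$$\rho_i-(Qx)_i-p\in c_i\,\partial|\cdot|(x_i-x_i^-)+N(x_i),\qquad i=1,\dots,n, \tag{3}$$

where $N(0)=(-\infty,0]$ and $N(s)=\{0\}$ for $s>0$. For $R_+$, the condition is (3) with $p=0$. The solution is unique and continuous in the data.

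Our first lemma is a variant of Theorem 3.1 in [7].

**Lemma 2.1** *Two solutions of* (1) *with the same $Q$ and $x^-$ satisfy $\|z\|_1\le\|\tilde\rho-\rho\|_\infty/\beta(Q)$. Moreover, if $x$ solves* (1) *for the data $(Q+E,\rho)$, it also solves* (1) *for $(Q,\rho-Ex)$.*

*Proof* Monotonicity of the subdifferential gives $\beta(Q)\|z\|_1^2\le z^\top Qz\le(\tilde\rho-\rho)^\top z$. The second claim follows from (3). □

The next lemma describes moves that a common forecast can impose on both investors.

**Lemma 2.2** *Let $x^-,\tilde x^-,x,\tilde x\in\Delta_n$ and $\pi\in\mathbb R$, with $\pi=0$ unless $x_0=\tilde x_0=0$. Suppose that each risky asset $i$ satisfies $|(Qz)_i+\pi|\le\underline c$ and one of the following:*

- (H) $x_i=x_i^-$ *and* $\tilde x_i=\tilde x_i^-$;
- (Z) $x_i=\tilde x_i=0$;
- (T) $(Qz)_i+\pi=0$, *and $s_i(x_i-x_i^-)\ge0$ and $s_i(\tilde x_i-\tilde x_i^-)\ge0$ for some $s_i\in\{-1,1\}$.*

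*Then one forecast $\rho$, with $\|\rho\|_\infty\le3\|Q\|_\infty+3\|c\|_\infty$, takes $x^-$ to $x$ and $\tilde x^-$ to $\tilde x$ in $R(Q)$. If $\pi=0$, it also does so in $R_+(Q)$.*

*Proof* Take $p=\max(-\pi,0)$ and $\tilde p=p+\pi$. Choose $\rho_i$ so that $\rho_i-(Qx)_i-p$ equals $0$, $-2c_i$ or $s_ic_i$ in cases (H), (Z) and (T) respectively. The corresponding quantity for the second investor is obtained by subtracting $(Qz)_i+\pi$. Hence (3) holds for both. The bound on $\rho$ follows from $|\pi|\le\underline c+2\|Q\|_\infty$. □

## 3 Sensitivity analysis of repeated rebalancing

### 3.1 Sensitivity analysis of model $R$

**Definition 3.1** A covariance matrix $Q$ is *flat* if all its off-diagonal entries equal one number $q$ with $0\le q\le\min_iQ_{ii}$.

**Theorem 3.1** *Let $n\ge3$ and let* H1 *and* H2 *hold.*

(i) *If $Q$ is not flat, then $R(Q)$ is exponentially unstable.*

(ii) *If $Q$ is flat, then $L_T(Q)\le2T/\beta(Q)$.*

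(iii) *There is no $Q$ for which $R(Q)$ is stable.*

*Proof* We include cash as coordinate $0$ of $x$, $\tilde x$ and $z$, and extend $Q$ by a zero row and column.

Let us show (i). We use two kinds of moves, in which all other positions are held.

- In an *exchange* $E(a,b)$, asset $a$ is risky and both investors start without cash. The first moves a chosen amount from $a$ to $b$. The second moves the amount for which $(Qz)_a=(Qz)_b$ afterwards. This amount is well defined because $(e_a-e_b)^\top Q(e_a-e_b)>0$.
- In a *transfer* $D(a,b)$, asset $b$ is risky. Each investor moves the whole holding of $a$ to $b$, and both end without cash.

Lemma 2.2 with $\pi=-(Qz)_b$ realizes either move, provided that the amounts and holdings are nonnegative and $2\|Qz\|_\infty\le\underline c$. Note that $\pi=0$ when $b=0$.

For distinct risky assets $k,l$, let $S(m,B)$ be the state

$$x=me_k+(1-m)e_l,\qquad z=B(e_k-e_l).$$

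We claim that there are $k,l$ and constants $\gamma_0>1$, $\Lambda>0$, $B_0>0$ such that a fixed number of moves leads

$$\text{from } S(m,B)\text{ to } S(m-\Lambda B,\gamma_0B),\qquad \tfrac14\le m\le\tfrac12,\quad 0<B\le B_0. \tag{4}$$

*Case 1: there are distinct $k,l,j$, with $k,l$ risky and $j$ possibly $0$, such that*

$$u:=\frac{(e_k-e_j)^\top Q(e_k-e_l)}{(e_k-e_j)^\top Q(e_k-e_j)}<0 .$$

The exchange $E(k,j)$ with amount $\Lambda B$ gives $z=B((1-u)e_k+ue_j-e_l)$. Then $D(j,l)$ gives (4) with $\gamma_0=1-u$.

*Case 2: $Q_{kl}<0$ for some risky $k,l$.* Let $u=Q_{kl}/Q_{kk}<0$ and let $i$ be a third risky asset. The exchange $E(k,0)$ with amount $m-\Lambda B$ gives $z=B(ue_k+(1-u)e_0-e_l)$. Then $D(0,i)$, $D(k,l)$ and $D(i,k)$ give (4) with $\gamma_0=1-u$.

*Case 3: neither of the previous cases occurs.* Since Case 2 fails, and Case 1 fails with $j=0$, we have $0\le Q_{ik}\le Q_{ii}$ for all risky $i\ne k$. As $Q$ is not flat, its off-diagonal entries are not all equal. By symmetry some row then contains two different ones, say $Q_{ik}>Q_{il}$.

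The exchange $E(k,i)$ gives

$$z=B((1-u)e_k+ue_i-e_l) \tag{5}$$

with $u=u_0$ depending only on $Q$. The pair of moves $E(i,0)$, $D(0,k)$ preserves the form (5) and replaces $u_j$ by

$$u_{j+1}=\frac{Q_{ik}}{Q_{ii}}\,u_j-\frac{Q_{ik}-Q_{il}}{Q_{ii}} .$$

While $u_j\ge0$, this sequence decreases by at least a fixed positive amount. Hence $u_J<0$ for some $J$. We perform $E(k,i)$ with amount $(J+1)\Lambda B$, then $J$ such pairs with amount $\Lambda B$, and finally $D(i,l)$. This gives (4) with $\gamma_0=1-u_J$.

It remains to check feasibility. In all three cases, the successive vectors $z/B$ depend only on $Q$, and $z_a=0$ whenever $x_a=0$. For small $B$, every positive holding and every exchanged amount of the first investor is at least $\Lambda B$. We choose $\Lambda$ larger than twice every $\|z/B\|_\infty$, and then $B_0$ small. All amounts and holdings are then nonnegative, and $2\|Qz\|_\infty\le\underline c$. This proves (4).

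Decrease $B_0$ so that $B_0<1/2$ and $\Lambda B_0/(\gamma_0-1)\le1/4$. Let $N_0$ be the number of moves in (4), let $M=\lfloor(T-1)/N_0\rfloor$, and let $B=B_0\gamma_0^{-M}$. Start from $x^0=e_l$ and put $x^1=(e_k+e_l)/2$. By (3), the forecasts

$$\rho^1=Qx^1+c_ke_k-c_le_l,\qquad \tilde\rho^1=\rho^1+BQ(e_k-e_l)$$

lead to $S(1/2,B)$. We apply (4) $M$ times, during which $m$ stays in $[1/4,1/2]$. By Lemma 2.2, both investors can then be made to hold until date $T$. Their final distance is $2B_0$, which proves (i).

Let us now show (ii). We first prove that a common forecast does not increase $\sum_{a=0}^n|z_a|$. The argument is in the spirit of [4]. By continuity, replacing $Q$ by $Q+\eta(I+\mathbf e\mathbf e^\top)$ with $\eta\downarrow0$, we may assume $0<q<\min_iQ_{ii}$.

On the unit simplex of $\mathbb R^{n+1}$, the objective of (1) is $\sum_a\big(\varphi_a(x_a)+c_a|x_a-x_a^-|\big)$, where $c_0=0$ and

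$$\varphi_0(s)=\tfrac12q(1-s)^2,\qquad\varphi_i(s)=\tfrac12(Q_{ii}-q)s^2-\rho_is .$$

The optimality conditions read $\varphi_a'(x_a)+p+c_as_a+n_a=0$, with $p\in\mathbb R$, $s_a\in\partial|\cdot|(x_a-x_a^-)$ and $n_a\in N(x_a)$.

Exchanging the investors if necessary, suppose $\tilde p\ge p$. If $z_a>0$, then $\varphi_a'(\tilde x_a)>\varphi_a'(x_a)$ and $\tilde n_a=0\ge n_a$. Thus $c_a\tilde s_a<c_as_a$, which forces $z_a\le\tilde x_a^--x_a^-$. The sum of the positive components of the difference therefore does not increase. Since the components add up to zero, neither does $\sum_a|z_a|$.

By Lemma 2.1, changing the forecast at date $t$ adds at most $2\|\tilde\rho^t-\rho^t\|_\infty/\beta(Q)$ to this sum, and (ii) follows.

Finally, we show (iii) by a small-gain argument. Suppose $L=\sup_TL_T(Q)<\infty$. Choose $E$ with $L\|E\|_\infty<1$ such that $Q+E$ is positive definite and not flat. By Lemma 2.1, two trajectories of $R(Q+E)$ are trajectories of $R(Q)$ for the forecasts $\rho^t-Ex^t$ and $\tilde\rho^t-E\tilde x^t$. With norms taken over the risky assets,

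$$\max_{t\le T}\|z^t\|_1\le L\max_{t\le T}\|\tilde\rho^t-\rho^t\|_\infty+L\|E\|_\infty\max_{t\le T}\|z^t\|_1 .$$

So $R(Q+E)$ is stable, contradicting (i). □

*Remark 3.1* The factor $\gamma_0$ does not depend on the costs, and it can be large for ordinary data. Take two assets with volatilities 10% and 30% and correlation 0.6. Case 1 with $j=0$ gives $\gamma_0=Q_{kl}/Q_{kk}=1.8$ every two dates. A sufficiently small error is multiplied by more than $10^5$ in forty dates.

### 3.2 Sensitivity analysis of model $R''$

**Theorem 3.2** *Let $n\ge2$ and let* H1 *and* H2 *hold. Then $R''(Q)$ is exponentially unstable. The forecasts of the first investor can be chosen of period two, and such that this investor never trades.*

*Proof* Put $a_i=\rho_0(1+\nu_i)$ and $b_i=\rho_0(1-\mu_i)$. Consider a feasible point of (2) at which the return constraint is active and no asset is both bought and sold. By the KKT conditions, it is optimal if, for some $\lambda>0$,

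$$\rho_i-\frac{(Qx)_i}{\lambda}\quad\begin{cases}=a_i&\text{if $i$ is bought,}\\=b_i&\text{if $i$ is sold,}\\ \in[b_i,a_i]&\text{otherwise.}\end{cases} \tag{6}$$

It is then the only solution. Indeed, $x$ is unique by H1, and additional offsetting trades would violate the return constraint.

Let $v=Q_{11}^{-1/2}e_1+Q_{22}^{-1/2}e_2$. By H1, $(Qv)_1>0$ and $(Qv)_2>0$. The initial portfolio is $\bar x=sv$, with cash $\bar x_0=1-\mathbf e^\top\bar x$ and $s>0$ small.

Let $h=\alpha Qv$, $h'=\alpha'Qv$, $\omega=(a_2-b_2)/2$ and $0<\omega'<a_1-b_1$. The forecasts are

$$\begin{aligned}\text{odd dates:}\quad&\rho_1=a_1+h_1,&&\rho_2=b_2+h_2+\omega,&&\rho_i=\tfrac12(a_i+b_i)+h_i\quad(i\ge3),\\ \text{even dates:}\quad&\rho_1=a_1+h_1'-\omega',&&\rho_2=b_2+h_2',&&\rho_i=\tfrac12(a_i+b_i)+h_i'\quad(i\ge3).\end{aligned}$$

The numbers $\alpha$ and $\alpha'$ are determined by requiring $\rho^\top\bar x+\rho_0\bar x_0=\ell$ at both kinds of date. Since $\alpha s\,v^\top Qv=\ell-\rho_0+O(s)$, we can fix $s$ so small that $\bar x_0>0$ and $h_2>\ell\mu_2$. Subtracting the two requirements gives

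$$(h'-h)^\top\bar x=\omega\bar x_2+\omega'\bar x_1, \tag{7}$$

so $\alpha'>\alpha>0$. By (6) with $\lambda=s/\alpha$ or $s/\alpha'$, the first investor never trades.

Suppose that the second investor has so far bought $\zeta_1$ of asset 1 and sold $\zeta_2$ of asset 2. The wealth of this investor is $1-\nu_1\zeta_1-\mu_2\zeta_2$. We look for a trajectory on which an odd date multiplies $\zeta_1$ by $\gamma_0$ and the next date multiplies $\zeta_2$ by $\gamma_0$. The return constraint is active at these two dates exactly when

$$\begin{aligned}(\gamma_0h_1+\ell\nu_1)\zeta_1&=(h_2+\omega-\ell\mu_2)\zeta_2,\\ (\gamma_0h_2'-\ell\mu_2)\zeta_2&=\gamma_0(h_1'-\omega'+\ell\nu_1)\zeta_1 .\end{aligned} \tag{8}$$

This system has a positive solution $\zeta^*$ if $\gamma_0>1$ is a root of

$$\psi(\gamma)=(\gamma h_1+\ell\nu_1)(\gamma h_2'-\ell\mu_2)-\gamma(h_1'-\omega'+\ell\nu_1)(h_2+\omega-\ell\mu_2).$$

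For $\omega'=0$, (7) gives $h_1<h_1'$ and $h_2<h_2'<h_2+\omega$, whence $\psi(1)<0$. We fix $\omega'>0$ small enough to keep this inequality. Since $\psi(\gamma)\to\infty$ as $\gamma\to\infty$, there is a root $\gamma_0>1$.

For the first investor, (6) holds in the open interval for all $i\neq1$ at odd dates and for all $i\ne2$ at even dates. For the second investor, we choose $\lambda$ to satisfy the equality in (6) for the one asset traded. The other conditions then hold by continuity as long as $\zeta$ is small. Scale $\zeta^*$ so that this holds, with all holdings nonnegative, for $0\le\zeta\le\zeta^*$.

It remains to reach $\zeta=\gamma_0^{-T/2}\zeta^*$ in two dates. At date 1, we change $\rho_1$ so that buying $\zeta_1$ makes the return constraint active. At date 2, we change $\rho_2$ so that selling $\zeta_2$ does the same. Since $\bar x_1,\bar x_2>0$, both changes are $O(\|\zeta\|_1)$, and (6) again holds by continuity for large $T$. From then on (8) applies, and $\|z^T\|_1\ge\gamma_0^{-2}\|\zeta^*\|_1$. □

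## 4 Calibration of the condition number

### 4.1 Motivations

Theorems 3.1 and 3.2 show that no choice of a positive definite matrix makes $R$ or $R''$ stable. In particular, the calibrations of [7] do not. The proofs rely on an active budget or return constraint. We now remove these constraints and ask how much conditioning is needed when only $x\ge0$ remains.

In $R_+$, trading one asset applies a Gauss–Seidel step to the error $z$, which decreases $z^\top Qz$. Selling off an asset resets a component of $z$ to zero, which may increase $z^\top Qz$. A diagonal dominance argument, as in the theory of chaotic relaxation [3], covers condition numbers up to $1+O(n^{-1/2})$. The true distance from 1 is larger by a factor of order $\sqrt{\log n}$.

### 4.2 The sharp threshold

**Theorem 4.1** *Fix $a>0$ with $a\neq8$. For all sufficiently large $n$, and for all costs $c_i>0$, the following holds.*

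(i) *If $a<8$, then every positive definite $Q$ with*

$$\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}\le1+\sqrt{\frac{a\log n}{n}} \tag{9}$$

*makes $R_+(Q)$ stable, and $L_T(Q)\le n^{3/2}/\lambda_{\min}(Q)$ for all $T$.*

(ii) *If $a>8$, there is a correlation matrix $Q$ satisfying* (9) *for which $R_+(Q)$ is exponentially unstable.*

The proof is in the Appendix, where Proposition A.1 also gives a nonasymptotic criterion for stability.

*Remark 4.1* A trajectory of $R(Q)$ that always keeps some cash is a trajectory of $R_+(Q)$, and the trajectories constructed for (ii) are of this kind. The same threshold therefore applies to investors in model $R$ who are never fully invested.

## 5 A stable implementation

The instability comes from feeding the previous portfolio back into the optimization. One can instead keep the memory in the forecasts, using the scalar play operator of hysteresis theory [10].

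Fix $r^0\in\mathbb R^n$. At date $t$, let $r_i^t$ be the projection of $r_i^{t-1}$ onto $[\rho_i^t-c_i,\rho_i^t+c_i]$. Let $x^t$ minimize $\frac12x^\top Q^tx-(r^t)^\top x$ over $\Delta_n$, where $Q^t\succ0$ may depend on the date. Classical properties of the play operator give the following result.

**Proposition 5.1**

(i) *The portfolio $x^t$ lies in the no-trade region of* (1): *it solves* (1) *for the data $(Q^t,\rho^t)$ and $x^-=x^t$.*

(ii) *Two investors with the same $r^0$ satisfy, at every date,*

$$\|\tilde x^t-x^t\|_1\le\frac{\max_{s\le t}\|\tilde\rho^s-\rho^s\|_\infty+\|\tilde Q^t-Q^t\|_\infty}{\beta(Q^t)} .$$

(iii) *If $Q^t=Q$ for all $t$, then for every sequence $g^t$ with $g^0=r^0$ and $|g_i^t-\rho_i^t|\le c_i$,*

$$\sum_{t=2}^T\|x^t-x^{t-1}\|_1\le\frac1{\beta(Q)}\sum_{t=1}^T\|g^t-g^{t-1}\|_1 .$$

*Proof* Claim (i) follows from (3) and $|\rho_i^t-r_i^t|\le c_i$.

The number $r_i^t$ is the median of $r_i^{t-1}$ and $\rho_i^t\pm c_i$. By induction, $\|\tilde r^t-r^t\|_\infty\le\max_{s\le t}\|\tilde\rho^s-\rho^s\|_\infty$. Lemma 2.1, which also holds with zero costs, gives (ii).

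Finally, $r_i^t$ lies between $r_i^{t-1}$ and $g_i^t$, so

$$|r_i^t-r_i^{t-1}|+|r_i^t-g_i^t|\le|r_i^{t-1}-g_i^{t-1}|+|g_i^t-g_i^{t-1}| .$$

Summing over $i$ and $t$ and applying Lemma 2.1 gives (iii). □

For this rule, a calibration that increases $\beta(Q)$ improves the stability bound at all horizons at once.

## 6 Conclusion

Stability of the Markowitz problem at one date does not carry over to repeated long-only rebalancing with proportional costs. With a budget constraint and at least three risky assets, only flat covariance matrices exclude exponential growth of errors, and no matrix gives a bound uniform in the horizon. With a target return and at least two risky assets, exponential growth is always possible. Without these constraints, a bound on the condition number guarantees stability only within about $\sqrt{8\log n/n}$ of 1. Filtering the forecasts avoids the difficulty. How fast errors grow under a given statistical model of forecasts and prices remains open.

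## Appendix

We prove Theorem 4.1. The first lemma is the classical bound on triangular truncation [11].

**Lemma A.1** *Let $A$ have at most $n$ rows, and let the column sets $U_i$ be totally ordered by inclusion. The matrix with entries $A_{ij}\mathbf 1_{j\in U_i}$ has spectral norm at most $\Lambda_n\|A\|_2$, where $\Lambda_n=1+\lceil\log_2n\rceil$.*

*Proof* Order the $N$ rows so that the $U_i$ increase, and let $k=\lceil N/2\rceil$. The entries with $i>k$ and $j\in U_k$ form a submatrix of $A$. The other entries form two truncated matrices on disjoint rows and columns, each with at most $k$ rows. The result follows by induction. □

**Proposition A.1** *Let $D$ be the diagonal part of $Q$, and put*

$$A=I-D^{-1/2}QD^{-1/2},\qquad\alpha=\|A\|_2,\qquad w=\sum_{i<j}A_{ij}^2 .$$

*Let $h>0$ satisfy $q:=(1+h)(h+\alpha^2)<1$, and put $B=\lfloor w/h\rfloor+1$ and $\Gamma^2=B(1+1/h)(1-q)^{-B}$. If $4\Lambda_n\alpha\Gamma\le1$, then $R_+(Q)$ satisfies $L_T(Q)\le2n\Gamma/\min_iQ_{ii}$ for all $T$.*

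*Proof* We first linearize. At each date, each asset either ends at zero, or ends positive and is held, bought or sold. Once these cases are fixed at all dates, (3) determines $x^T$ as an affine function of the forecasts. The map from forecasts to $x^T$ is thus a continuous selection of finitely many affine maps. Along any segment it is piecewise affine, so it suffices to bound their linear parts.

In the variables $u=D^{1/2}z$, such a linear part is described as follows. We have $u^0=0$, and at each date each asset satisfies one of

$$u_i^t=u_i^{t-1},\qquad u_i^t=0,\qquad u_i^t=(Au^t)_i+\xi_i^t, \tag{10}$$

where $\xi^t=D^{-1/2}(\tilde\rho^t-\rho^t)$. In the last two cases we say that $i$ is *touched* at date $t$. Put

$$\varepsilon=\max_t\|\xi^t\|_\infty,\qquad M=\max_{t\le T}\|u^t\|_2,\qquad K=2\Lambda_n\alpha M+\sqrt n\,\varepsilon .$$

Let $Y(s,t)$ be the set of assets touched in $(s,t]$. For a set $Y$, let $w(Y)=\sum_{\{i,j\}\subset Y}A_{ij}^2$. For integers $b\ge1$, define

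$$F_b=\max\big\{\|u^t_{Y(s,t)}\|_2\ \big|\ 0\le s\le t\le T,\ w(Y(s,t))\le bh\big\}.$$

We claim that

$$F_b^2\le\sum_{j=1}^b\big(K+\sqrt{h+\alpha^2}\,F_j\big)^2 . \tag{11}$$

Take $(s,t]$ with $w(Y(s,t))\le bh$. List the touched assets as $i_1,i_2,\dots$ so that their last touch dates in $(s,t]$ satisfy $\tau_1\ge\tau_2\ge\cdots$. Let $w_k=w(\{i_1,\dots,i_k\})$ and $w_0=0$. Note that $w_k-w_{k-1}\le\alpha^2$.

Partition the indices $k$ into blocks $I_1,\dots,I_b$, where $I_1=\{k\mid w_k\le h\}$ and $I_j=\{k\mid(j-1)h<w_k\le jh\}$ for $j\ge2$. Fix a nonempty block $I_j$ and let $\sigma=\min_{k\in I_j}\tau_k$.

For $k\in I_j$, the value $u^t_{i_k}$ is either $0$ or $(Au^{\tau_k})_{i_k}+\xi^{\tau_k}_{i_k}$. We split the components of $u^{\tau_k}$ into three sets.

1. Outside $Y(\tau_k,t)$, the vector $u^{\tau_k}$ agrees with $u^t$.
2. On $Y(\tau_k,t)\setminus Y(\sigma,\tau_k)$, it agrees with $u^\sigma$.
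3. On $Y(\tau_k,t)\cap Y(\sigma,\tau_k)$, its norm is at most $F_j$, because $w(Y(\sigma,\tau_k))\le w(Y(\sigma,t))\le jh$.

As $k$ ranges over $I_j$, the sets of the first kind form a chain, and so do those of the second kind. By Lemma A.1, each kind contributes a vector of norm at most $\Lambda_n\alpha M$. The terms $\xi$ contribute at most $\sqrt n\,\varepsilon$.

The third set is contained in $\{i_1,\dots,i_{k-1}\}$. By the Cauchy–Schwarz inequality, its contribution to component $i_k$ is at most $\sqrt{w_k-w_{k-1}}\,F_j$. Since $\sum_{k\in I_j}(w_k-w_{k-1})\le h+\alpha^2$, the components of $u^t$ in the block have norm at most $K+\sqrt{h+\alpha^2}\,F_j$. Summing the squares over the blocks proves (11).

Let $G_0=0$ and $G_b=\sum_{j\le b}\big((1+1/h)K^2+qF_j^2\big)$. By (11), $F_b^2\le G_b$. Hence $(1-q)G_b\le G_{b-1}+(1+1/h)K^2$, and so $G_B\le\Gamma^2K^2$.

Since $u^t$ vanishes outside $Y(0,t)$, we obtain

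$$M\le F_B\le\Gamma K\le M/2+\Gamma\sqrt n\,\varepsilon .$$

Thus $M\le2\Gamma\sqrt n\,\varepsilon$. Returning to $z$ and to the norm $\|\cdot\|_1$ gives the result. □

*Proof of Theorem 4.1(i)* Let $\theta^2=a\log n/(4n)$. The matrix $A$ does not change when $Q$ is multiplied by a positive scalar. To estimate it, we may therefore assume by (9) that the spectrum of $Q$ lies in $[1-\theta,1+\theta]$. Then

$$\alpha\le\frac{2\theta}{1-\theta},\qquad w\le\frac{n\theta^2}{2(1-\theta)^2}=\frac a8\log n+o(1).$$

With $h=1/\log n$, we have $-B\log(1-q)\le w+O(1)$. Hence $\Gamma=O(n^{a/16}\log^{3/2}n)$ and $\Lambda_n\alpha\Gamma=O(n^{a/16-1/2}\log^3n)$.

For $a<8$ and large $n$, Proposition A.1 applies and $2\Gamma\le\sqrt n$. We conclude using $\min_iQ_{ii}\ge\lambda_{\min}(Q)$. □

*Proof of Theorem 4.1(ii)* We arrange the assets in layers. Errors will be amplified by a factor close to $g>1$ from each layer to the next, and returned from the last layer to the first at the price of a factor $\theta$.

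Fix $a'\in(8,a)$ and put $\theta^2=a'\log n/(4n)$. In Steps 1–4, implied constants do not depend on $n$.

*Step 1: parameters.* As $g\downarrow1$, the ratio $\log g/(g^2-1)$ tends to $1/2$. We can thus fix $g>1$ with $a'\log g>4(g^2-1)$. The weights $p_l=(g^2-1)g^{-2l}/2$, $l\ge1$, satisfy

$$\sum_lp_l=\tfrac12,\qquad\sum_l\sqrt{p_l}\,g^{-l}=\big(2(g^2-1)\big)^{-1/2}.$$

Truncate this sequence and round it down to dyadic fractions, finely enough. We obtain a power of two $K$ and positive integers $j_1,\dots,j_d$ with $1+2\sum_lj_l\le K$, such that the number $\sigma$ defined by

$$\sigma\sum_{l=1}^d\sqrt{j_l/K}\,g^{-l}=1 \tag{12}$$

satisfies $a'\log g>2\sigma^2$.

Choose a multiple $r$ of $j_1\cdots j_d$ with $m:=Kr\sim\sigma^2/\theta^2$. We use layers $0,\dots,H$ of $m$ assets each, where $H=\lfloor n/m\rfloor-1$. Since $H\sim a'\log n/(4\sigma^2)$, there is $\eta>0$ such that, for large $n$,

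$$H>d,\qquad\theta g^H\ge n^\eta . \tag{13}$$

*Step 2: the matrix.* For every $N$ there is an $N\times N$ matrix $G_N$ with entries $\pm1$ and $\|G_N\|_2\le(1+o(1))\sqrt N$. Indeed, Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod 4$ [15], and ratios of consecutive such primes tend to 1. We take a corner of the smallest one that is large enough.

Take a Hadamard matrix of order $K$ whose first row is constant. Choose pairwise distinct other rows $v_{l,j}$ and $v'_{l,j}$, for $1\le l\le d$ and $0\le j<j_l$, and regard them as column vectors. With $S_l$ the cyclic shift of order $j_l$, define the $m\times m$ matrices

$$B_l=\alpha_l\sum_{j=0}^{j_l-1}\big(S_l^{\,j}\otimes G_{r/j_l}\big)\otimes v_{l,j}(v'_{l,j})^\top,\qquad\alpha_l=\frac{\sigma}{m}\sqrt{\frac{j_l}{K}} .$$

The supports of the powers of $S_l$ partition the matrix positions, so every entry of $B_l$ is $\pm\alpha_l$. Also $B_l\mathbf e=0$. Each term of $B_l$ has norm at most $(1+o(1))\alpha_lK\sqrt{r/j_l}=(1+o(1))\theta$.

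Let $A$ be the symmetric matrix with block $B_l$ in each position $(k,k-l)$, block $(\theta/m)\mathbf e\mathbf e^\top$ in position $(H,0)$, the transposed blocks in the transposed positions, and zeros elsewhere.

The space of each layer is the orthogonal sum of the subspaces $\mathbb R^r\otimes v$, where $v$ runs over the Hadamard rows. Each term of each block links two of these subspaces, and no subspace is used twice. Hence $\|A\|_2\le(1+o(1))\theta$. For large $n$, $Q=I-A$ is therefore a correlation matrix satisfying (9).

*Step 3: loading a layer.* We act on $z$ by two elementary moves: *trading* asset $i$ replaces $z_i$ by $(Az)_i$, and *resetting* it replaces $z_i$ by $0$. Let $z^{(k)}$ be the part of $z$ in layer $k$.

Suppose that $y=z^{(H)}$ is nonnegative, with mean $\bar y>0$. Define

$$f_0=\frac{\theta\bar y}2,\qquad f_k=\sum_{l=1}^{\min(d,k)}m\alpha_lf_{k-l}.$$

By (12), for $k\ge d$ the number $f_k/g^k$ is a convex combination of its $d$ predecessors. Hence $f_k$ lies between two positive constant multiples of $\theta g^k\bar y$.

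For $k<H$, call $z$ *admissible above $k$* if $\|z^{(j)}\|_2\le2\sqrt m\,f_j$ for all $k<j<H$. In this case, the action of the next layers on layer $k$,

$$\phi=\sum_{l\le\min(d,H-k)}B_l^\top z^{(k+l)},$$

satisfies

$$\|\phi\|_2\le\delta\sqrt m\,f_k,\qquad\delta:=C\Big(\theta+\frac1{\theta g^H}\Big), \tag{14}$$

for a constant $C$. Indeed, each layer below $H$ contributes $O(\theta\sqrt m\,f_k)$. Layer $H$ contributes only if $k\ge H-d$. Since $\|y\|_2\le m\bar y$ and $\theta\sqrt m=O(1)$, its contribution is then $O(\sqrt m\,\bar y)=O(\sqrt m\,f_k/(\theta g^H))$. By (13), we may assume $H\delta\le1/2$.

For $k<H$ and $s\in\{-1,1\}^m$, we define a finite sequence of moves $\mathrm{Load}(k,s)$, which touches only layers $0,\dots,k$.

- $\mathrm{Load}(0,s)$ trades the assets of layer 0 with $s_i=1$ and resets the others.
- For $k\ge1$, $\mathrm{Load}(k,s)$ first resets layer $k$. Then, for each asset $i$ of this layer in turn, it runs $\mathrm{Load}(k-l,\,s_i\operatorname{sign}(\text{row $i$ of }B_l))$ for $l=1,\dots,\min(d,k)$ in this order, and trades $i$.

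We claim that if $z$ is admissible above $k$, then after $\mathrm{Load}(k,s)$,

$$\big\|z^{(k)}-f_ks-\mathbf 1_{k=0}f_0\mathbf e\big\|_2\le(k+1)\delta\sqrt m\,f_k . \tag{15}$$

For $k=0$, a traded asset receives the value $\theta\bar y+\phi_i=2f_0+\phi_i$, so (15) follows from (14).

Let $k\ge1$ and assume the claim for the lower layers. The vector $\phi$ is constant during $\mathrm{Load}(k,s)$. We show, for the assets of layer $k$ in the order in which they are treated, that

$$|z_i-s_if_k-\phi_i|\le k\delta f_k . \tag{16}$$

When asset $i$ is reached, the earlier assets satisfy (16) and the others are zero. By (14), $\|z^{(k)}\|_2\le(1+(k+1)\delta)\sqrt m\,f_k\le2\sqrt m\,f_k$. The first recursive call therefore starts from an admissible state. By (15), so does each subsequent call. No call changes a layer above the one it loads.

After these calls, (15), the identity $B_l\mathbf e=0$ and the Cauchy–Schwarz inequality give

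$$\big|(B_lz^{(k-l)})_i-s_im\alpha_lf_{k-l}\big|\le\alpha_l\sqrt m\cdot k\delta\sqrt m\,f_{k-l}.$$

Summing over $l$ proves (16). Together with (14), this proves (15).

*Step 4: amplification.* Let $i$ be an asset of layer $H$ with $y_i\le\bar y$. Run $\mathrm{Load}(H-l,\operatorname{sign}(\text{row $i$ of }B_l))$ for $l=1,\dots,d$, reset layer 0, and trade $i$. Admissibility above $H-1$ is vacuous, so the computation above applies. The new value of $y_i$ is at least $(1-H\delta)f_H$, which exceeds $2\bar y$ for large $n$ by (13).

This round keeps $y$ nonnegative and multiplies $\bar y$ by at least $1+1/m$. Its length depends only on $Q$. Start from $u^1=e_{i_0}$, with $i_0$ in layer $H$, and repeat such rounds with one move per date. We obtain vectors $u^t$ such that $\max_{t\le T}\|u^t\|_1\ge\gamma^T$ for some $\gamma>1$ and all large $T$.

*Step 5: forecasts.* Let $\omega=1/(4n)$ and $\delta_0=\min(\omega/2,\underline c)$. Let $t^*\le T$ maximize $\|u^t\|_1$, and put $\varepsilon=\delta_0/\|u^{t^*}\|_1\le\delta_0\gamma^{-T}$.

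Start from $x^0=0$. By (3), the forecasts $\rho^1=\omega Q\mathbf e+c$ and $\tilde\rho^1=\rho^1+\varepsilon Qe_{i_0}$ give $x^1=\omega\mathbf e$ and $z^1=\varepsilon u^1$.

For $2\le t\le t^*$, the first investor changes only the asset concerned by the move. A reset sets its weight to zero. A trade sets it to an element of $\{\omega,2\omega\}$ different from its current value. The second investor holds $x^t+\varepsilon u^t$.

We have $\|\varepsilon u^t\|_1\le\delta_0$, and $u_i^t=0$ whenever $x_i^t=0$. Both portfolios are therefore nonnegative and keep some cash, and in each trade both investors move in the same direction. Moreover $\|Qz^t\|_\infty\le\underline c$, and $(Qz^t)_i=0$ for a traded asset. Lemma 2.2 with $\pi=0$ provides bounded common forecasts for these moves, and for holding both portfolios after date $t^*$. Hence $\|z^T\|_1=\delta_0$, and $R_+(Q)$ is exponentially unstable. □
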